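# Game-Theoretic Eradication of Mean-Field SIS Epidemics on Scale-Free Networks by Human Decision-Makers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask on which scale-free networks self-interested decision-makers can keep a Susceptible-Infected-Susceptible (SIS) epidemic eradicated. In the game of Hota and Sundaram, the nodes of each degree jointly choose a curing rate. They pay for that rate and for their perceived infection probability under the degree-based mean-field approximation. We take a degree distribution of order $k^{-\gamma}$ on $\{1,\dots,D\}$ with $\gamma>2$, a common per-unit curing cost, and a common probability weighting function of order $x^\rho$ with $0<\rho<1$. We show that the critical cost for a disease-free equilibrium stays bounded away from zero as $D$ grows if and only if $\gamma\ge 2+(1+\sqrt\rho)^2$. The corresponding condition is $\gamma>6$ under true perception of probabilities, and $\gamma>3$ under Prelec weighting. Below the critical exponent, the critical cost decays as $D^{-\zeta+o(1)}$ for an explicit $\zeta$. At the critical exponent, $\zeta$ vanishes linearly under true perception, but has an essential singularity for every $\rho\in(0,1)$. Finally, when $2+2/(1+\rho)<\gamma<2+(1+\sqrt\rho)^2$ and the weighting function satisfies a regularity condition, we show that at each sufficiently small cost the game has no pure equilibrium once $D$ is large.

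## 1. Introduction

Whether an epidemic can be eliminated from a network depends both on the topology of the network and on the incentives of those who pay for protection. When these decisions are made by humans, it also depends on how they perceive risk. Near eradication all infection probabilities are small, and people tend to overweight small probabilities (Kahneman and Tversky, 1979). This paper determines how these three factors interact for Susceptible-Infected-Susceptible (SIS) epidemics on networks with power-law degree distributions.

The role of topology alone is well understood under the degree-based mean-field (DBMF) approximation. Suppose the fraction of nodes with degree $k$ is of order $k^{-\gamma}$ and all nodes have the same curing rate. Then the epidemic threshold vanishes as the maximum degree $D$ grows exactly when $\gamma\le3$, and it is of order $D^{\gamma-3}$ for $2<\gamma<3$ (Pastor-Satorras and Vespignani, 2001, 2002). A planner can restore a positive threshold by giving larger curing rates to the hubs (Dezső and Barabási, 2002; Borgs et al., 2010). Other prescribed distributions of curing rates also shift the threshold (de Arruda et al., 2020). In these works, the nodes do not choose their own rates.

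Strategic choice of curing rates was introduced by Omic et al. (2009), who observed that an equilibrium never lies strictly below the epidemic threshold. Games with binary protection decisions are studied by Saha et al. (2014), who bound the price of anarchy on power-law graphs, and by Trajanovski et al. (2015) and Satapathi and Hota (2024). Hota and Sundaram (2019) combine probability weighting with power-law degrees in a vaccination game. Their players are infinitesimal, and never eradicate an epidemic that would persist without vaccination.

The closest work is Hota and Sundaram (2018), whose model we adopt. All nodes of one degree act as a single player who chooses their curing rate, and a pure Nash equilibrium among these players is called a degree based equilibrium (DBE). Those authors prove that a DBE exists for *true expectation minimizers*, and that one exists under probability weighting when curing is sufficiently expensive. Their structural results concern equilibria at which the epidemic persists.

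Our goal is to find the analogue of the vanishing threshold in this game. Let $c^*$ be the supremum of the common per-unit curing costs at which some DBE is disease-free. For which $\gamma$ does $c^*$ stay bounded away from zero as $D\to\infty$? For true expectation minimizers, we show that the answer is $\gamma>6$. When every player perceives a probability $x$ as a quantity of order $x^\rho$, with $0<\rho<1$, the answer is
$$\gamma\ \ge\ \gamma_c(\rho):=2+(1+\sqrt\rho)^2 .$$
For $2<\gamma<\gamma_c(\rho)$, we determine $c^*$ up to a factor of order $(\log D)^2$. Its decay exponent results from a chain of incentive constraints that runs from the hubs down to the nodes of low degree, and is of order $\exp(-\text{const}/\sqrt{\gamma_c-\gamma})$ near $\gamma_c$. Under Prelec weighting, the condition becomes the classical one, $\gamma>3$.

We also examine what happens at costs above $c^*$. For true expectation minimizers and $3<\gamma<6$, we find the order of the equilibrium infection level on large networks. Under probability weighting with $\gamma>2+2/(1+\rho)$ and a regularity condition, we show that no endemic DBE exists at small costs.

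## 2. Preliminaries

### 2.1 Nonlinear probability weighting

A probability weighting function is a continuous, strictly increasing map $w:[0,1]\to[0,1]$ with $w(0)=0$ and $w(1)=1$. A true probability $x$ is perceived as $w(x)$. Our results on $c^*$ depend on $w$ only through its order of growth at zero.

**Assumption 1.** There are $\rho\in(0,1]$ and $M\ge1$ such that $x^\rho/M\le w(x)\le Mx^\rho$ for all $x\in[0,1]$. We call $\rho$ the *index* of $w$.

True expectation minimizers have $w(x)=x$, which has index $1$. The weighting functions of Tversky and Kahneman (1992) and Gonzalez and Wu (1999) are, respectively,
$$w(x)=\frac{x^\rho}{(x^\rho+(1-x)^\rho)^{1/\rho}},\qquad w(x)=\frac{a x^\rho}{a x^\rho+(1-x)^\rho}. \tag{1}$$
We take $\rho\in(\frac12,1)$ in the first, and $a>0$, $\rho\in(0,1)$ in the second. Both have index $\rho$. Tversky and Kahneman estimate $\rho=0.69$ for losses.

The function of Prelec (1998),
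$$w(x)=\exp(-(-\log x)^\alpha),\qquad \alpha\in(0,1), \tag{2}$$
has no index. It satisfies the lower bound in Assumption 1 for every $\rho\in(0,1)$, with $M$ depending on $\rho$. We treat it in Section 3.4.

### 2.2 Degree based mean-field approximation on scale-free networks

Consider an uncorrelated network with degree distribution $P$ on $\{1,\dots,D\}$, where $D\ge2$. The following assumption is in force throughout.

**Assumption 2.** There are $\gamma>2$ and $\kappa\ge1$ such that $k^{-\gamma}/\kappa\le P(k)\le\kappa k^{-\gamma}$ for $1\le k\le D$.

We write $f\lesssim g$ if $f\le Cg$ for a constant $C$ that depends only on $\gamma$, $\kappa$ and $w$. We write $f\asymp g$ if $f\lesssim g\lesssim f$. In particular, constants never depend on $D$ or on the curing cost.

Put $\beta:=\gamma-2$. A random neighbor has degree $k$ with probability
$$q_k:=\frac{kP(k)}{\sum_j jP(j)}\asymp k^{-\beta-1}.$$
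Hota and Sundaram (2018) use a different normalizing constant, which only rescales the curing rates and their cost.

Let the infection rate be $1$, and let $\delta_k\ge0$ be the curing rate of degree $k$ nodes. Define $R:=\sum_k kq_k/\delta_k\in(0,\infty]$. We use the standard description of the steady state (Hota and Sundaram, 2018, Theorem 1). If $R\le1$, the state is *disease-free*, and the probability $v$ that a random neighbor is infected is $0$. If $R>1$, the state is *endemic*, and $v\in(0,1]$ is the unique positive solution of
$$\sum_k\frac{kq_k}{\delta_k+kv}=1. \tag{3}$$
In both cases a degree $k$ node is infected with probability $x_k=kv/(\delta_k+kv)$, and $v=\sum_kq_kx_k$. The value $v$ is nonincreasing in each curing rate. Equation (3) also holds when $R=1$.

## 3. Strategic Eradication of the Epidemic

### 3.1 The game and its equilibrium conditions

The nodes of degree $k$ form one player, called *class $k$*. Given a per-unit cost $c>0$, this class chooses $\delta_k\ge0$ to minimize
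$$J_k(\delta):=w(x_k(\delta))+c\,\delta_k .$$

**Definition 1.** A profile $\delta$ is a DBE if no class can lower its cost by changing its own rate. The *critical cost* $c^*$ is the supremum of the costs $c$ at which a disease-free DBE exists.

The rate $0$ always costs $1$, so $\delta_k\le1/c$ at a DBE. Restricting the rates to $[0,1/c]$, as Hota and Sundaram do, therefore leaves the equilibria unchanged. Every DBE has $R\ge1$, since otherwise a class could lower its rate without causing any infection. At a disease-free DBE we thus have $1=R\ge c\sum_kkq_k$, and so
$$c^*\le\frac{1}{\sum_kkq_k}\le1. \tag{4}$$
The middle term is the classical epidemic threshold.

At a disease-free profile only reductions of a rate can be profitable, and they save less when $c$ is smaller. Hence a disease-free DBE exists for every $c<c^*$.

For a profile with $R\ge1$, define
$$y_k:=\frac{k}{\delta_k+kv},\qquad p_k:=q_ky_k,\qquad \Phi(h):=\sum_jp_j\frac{hy_j}{1+hy_j}\quad(h>0).$$
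By (3), $\sum_kp_k=1$. The function $\Phi$ is strictly increasing and bounded by $1$.

Suppose class $k$ lowers its rate by $\epsilon k/y_k$, where $0<\epsilon\le1-vy_k$. Then $v$ rises to $v+h$ for some $h>0$, and (3) becomes
$$\frac{p_k}{1-\epsilon+hy_k}+\sum_{j\ne k}\frac{p_j}{1+hy_j}=1 .$$
The sum over $j\neq k$ is at most $1-p_k$. Writing $\tilde x_k$ for the new infection probability of class $k$, we obtain
$$hy_k\le\epsilon,\qquad \Phi(h)=\frac{\epsilon\,p_k}{(1-\epsilon+hy_k)(1+hy_k)},\qquad \tilde x_k=\frac{(v+h)y_k}{1-\epsilon+hy_k}. \tag{5}$$
These relations give one necessary and one sufficient condition for equilibrium.

**Lemma 1.** *Let Assumption 1 hold and let $\delta$ be a DBE. For every $k$ and every $h>0$ with $v\le h\le1/(2y_k)$,*
$$ck\min\{1,\Phi(h)/p_k\}\le 8M\,y_k^{1+\rho}h^\rho .$$

*Proof.* Let class $k$ deviate with $\epsilon=\frac12\min\{1,\Phi(h)/p_k\}$, which is feasible because $vy_k\le\frac12$. Let $v+h'$ be the resulting state. By (5), $\Phi(h')\le2\epsilon p_k\le\Phi(h)$. Hence $h'\le h$ and $\tilde x_k\le4hy_k$. The deviation is not profitable, so $ck\epsilon/y_k\le w(\tilde x_k)\le4M(hy_k)^\rho$. ∎

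**Lemma 2.** *Let $w(x)\ge x^\rho/M$ on $[0,1]$, where $\rho\in(0,1]$. Let $y_1,\dots,y_D>0$ satisfy $\sum_kq_ky_k=1$. Suppose that for each $k$ there are $\theta\in[\rho,1]$ and $A>0$, possibly depending on $k$, such that $\Phi(h)\le Ah^\theta$ for all $h>0$ and*
$$2Mc\le\frac{y_k^{1+\rho}}{k}\Big(\frac{p_k}{A}\Big)^{\rho/\theta}. \tag{6}$$
*Then the rates $\delta_k=k/y_k$ form a disease-free DBE.*

*Proof.* The profile has $R=1$, so $v=0$ and raising a rate is not profitable. If class $k$ lowers its rate, then (5) gives $\tilde x_k\ge hy_k$ and $\epsilon\le2\min\{1,\Phi(h)/p_k\}$. Since $\min\{1,z\}\le z^{\rho/\theta}$ for $z\geq0$, the saving satisfies
$$\frac{ck\epsilon}{y_k}\le\frac{2ck}{y_k}\Big(\frac{A}{p_k}\Big)^{\rho/\theta}h^\rho\le\frac{(hy_k)^\rho}{M}\le w(\tilde x_k).\qquad∎$$

For real $K\in[1,D]$, let $B(K):=\{k:K/2<k\le K\}$. This block contains at least $K/3$ classes. Therefore
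$$y_k\ge Y\ \text{ on }B(K)\quad\Longrightarrow\quad\Phi(h)\gtrsim K^{-\beta}\,Y\min\{1,hY\}\ \text{ for all }h>0. \tag{7}$$
We next apply Lemma 1 to class $1$ and to a block of classes.

**Lemma 3.** *Let Assumption 1 hold and let $\delta$ be a DBE at a cost $c\le1$.*

1. *For every $h>0$ with $h\ge v$, we have $\Phi(h)\lesssim h^\rho/c$.*
2. *If $K\in[1,D]$ and $v\le1/(cK^{2+\rho})$, then $y_k\gtrsim cK^{1+\rho}$ on $B(K)$.*

*Proof.* For the first part, note that $q_1\asymp1$, $p_1\le1$ and $y_1\le1/q_1$. If $h\le q_1/2$, Lemma 1 with $k=1$ gives $c\Phi(h)\lesssim h^\rho$. Otherwise $c\Phi(h)\le1\lesssim h^\rho$.

For the second part, let $k$ minimize $y_k$ on $B(K)$, and write $y_k=\eta cK^{1+\rho}$. We may assume $\eta\le\frac12$. Take $h=1/(cK^{2+\rho})$, so that $hy_k=\eta/K\le\frac12$. By (7), $\Phi(h)\gtrsim K^{-\beta}y_k\eta/K\asymp\eta p_k$. Lemma 1 then gives $cK\eta\lesssim y_k(hy_k)^\rho=cK\eta^{1+\rho}$. Hence $\eta\gtrsim1$. ∎

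For endemic equilibria we also need local optimality conditions.

**Lemma 4.** *Let $\delta$ be an endemic DBE, and put $S:=\sum_jq_jx_j^2$ and $T:=\sum_jq_jx_j^3$. For every $k$,*
$$w(x_k)-w(x_k/2)\le ckv/x_k. \tag{8}$$
*If $x_k<1$, $w$ is twice continuously differentiable near $x_k$, and $w'(x_k)>0$, then*
$$ckv=w'(x_k)\,x_k^2\Big(1+\frac{q_kx_k(1-x_k)}{S}\Big), \tag{9}$$
$$-\frac{x_kw''(x_k)}{w'(x_k)}\le\frac{4S}{q_kx_k}+\frac{2T}{S}. \tag{10}$$

*Proof.* Raising $\delta_k$ by $kv/x_k=\delta_k+kv$ does not increase $v$, so it at least halves $x_k$. This proves (8).

Now fix the other rates, and parametrize the choice of class $k$ by the value of $v$ that it produces. Its infection probability is $x=(v-\sum_{j\ne k}q_jx_j)/q_k$, and its rate is $kd$ with $d=v/x-v$. Since $0<x_k<1$, all nearby values of $v$ are attainable. For $j\ne k$, differentiation in $v$ gives $vx_j'=x_j(1-x_j)$ and $v^2x_j''=-2x_j^2(1-x_j)$. Put
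$$z:=\frac{\sum_{j\ne k}q_jx_j^2}{q_kx},\qquad \tau:=\frac{\sum_{j\ne k}q_jx_j^3}{q_kx}.$$
Then $z+x=S/(q_kx)$ and $\tau/(z+x)\le T/S$. Furthermore,
$$x'=\frac{x(1+z)}{v},\quad x''=\frac{2x(z-\tau)}{v^2},\quad d'=-\frac{z+x}{x},\quad d''=\frac{2(z^2+\tau)}{vx}.$$
The first order condition for $w(x)+ckd$ is $ckv=w'(x)x^2(1+z)/(z+x)$, which is (9). Substituting it into the second order condition gives
$$-\frac{xw''(x)}{w'(x)}(1+z)^2\le2(z-\tau)+2(1+z)\frac{z^2+\tau}{z+x}\le2z+2(1+z)\Big(z+\frac TS\Big).$$
Dividing by $(1+z)^2$ and using $z\le S/(q_kx)$ yields (10). ∎

### 3.2 Equilibria without probability weighting

We begin with true expectation minimizers, for whom a DBE always exists (Hota and Sundaram, 2018, Proposition 1). Define
$$\Sigma_1:=\sum_kq_k^{2/3}k^{1/3}\asymp\sum_{k\le D}k^{1-2\gamma/3},\qquad \Sigma_2:=\sum_kq_k^{1/3}k^{2/3}\asymp\sum_{k\le D}k^{1-\gamma/3}.$$

**Proposition 1.** *Let $w(x)=x$.*

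1. *Every DBE is disease-free when $c<1/(2\Sigma_1\Sigma_2)$. Moreover,*
$$c^*\asymp\frac1{\Sigma_1\Sigma_2}\asymp\begin{cases}1,&\gamma>6,\\ 1/\log D,&\gamma=6,\\ D^{-(6-\gamma)/3},&3<\gamma<6,\\ 1/(D\log D),&\gamma=3,\\ D^{-(4-\gamma)},&2<\gamma<3.\end{cases}$$
2. *Let $3<\gamma<6$. There is a constant $C$ such that, whenever $CD^{-(6-\gamma)/3}\le c\le1$, every DBE has $v\asymp c^{(\gamma+3)/(6-\gamma)}$.*

*Proof.* Here $M=\rho=1$. Take $y_k=(k/q_k)^{1/3}/\Sigma_1$. Then $\Phi(h)\le Ah$ with $A=\sum_jq_jy_j^2=\Sigma_2/\Sigma_1^2$. The right side of (6), with $\theta=1$, equals $1/(\Sigma_1\Sigma_2)$. Thus $c^*\ge1/(2\Sigma_1\Sigma_2)$.

Conversely, consider a disease-free DBE and again put $A=\sum_jq_jy_j^2$. Letting $h\to0$ in Lemma 1 gives $ckA\le8q_ky_k^3$. Hence $1=\sum_kq_ky_k\ge(cA/8)^{1/3}\Sigma_1$ and $A\ge(cA/8)^{2/3}\Sigma_2$. Multiplying these inequalities gives $c\le8/(\Sigma_1\Sigma_2)$.

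At an endemic DBE, we have
$$x_k^2\le2ckv,\qquad q_kx_k^3\le2ckvS. \tag{11}$$
The first inequality is (8). The second follows from $q_kx_k^2\le S$, combined with (9) if $x_k<1$ and with the first inequality if $x_k=1$. Summing over $k$ gives
$$v\le(2cvS)^{1/3}\Sigma_1,\qquad S\le(2cvS)^{2/3}\Sigma_2. \tag{12}$$
Their product yields $2c\Sigma_1\Sigma_2\ge1$, which completes the first part.

For the second part, suppose that $v\le1/(cK^3)$ for some $K\in[1,D]$, and put $Y=cK^2$. Lemma 3 and (7) give $K^{-\beta}Y\lesssim\Phi(1/Y)\lesssim1/(cY)$, that is, $c^3K^{6-\gamma}\lesssim1$. For a large constant $C$ this fails at $K=(C/c)^{3/(6-\gamma)}\in[1,D]$. For that $K$ we therefore have $v>1/(cK^3)\asymp c^{(\gamma+3)/(6-\gamma)}$.

For the upper bound, put $H=1/(cv)\ge1$. Use the second inequality of (11) for $k\le H^{1/3}$ and the first for $k>H^{1/3}$. This gives $S\lesssim S^{2/3}H^{-\gamma/9}+H^{-\gamma/3}$, so $S\lesssim H^{-\gamma/3}$. Since $\Sigma_1\asymp1$, (12) gives $v\lesssim(cv)^{(\gamma+3)/9}$, which is the required bound. ∎

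A planner could eradicate the epidemic for every $\gamma>2$ by assigning $\delta_k=k$, at an average cost of order $c$. Proposition 1 shows that for $\gamma\le6$ and any fixed $c$, true expectation minimizers sustain no disease-free profile once $D$ is large.

### 3.3 Equilibria under probability weighting

In this subsection, $w$ satisfies Assumption 1 with $0<\rho<1$. We write $r:=\sqrt\rho$ and $\gamma_c:=2+(1+r)^2$. We first construct disease-free equilibria when the tail of the degree distribution is light enough.

**Proposition 2.** *If $\gamma\ge\gamma_c$, then $c^*\asymp1$.*

*Proof.* Let $b=\beta/(1+r)\ge1+r$, and take $y_k$ proportional to $k^b$ with $\sum_kq_ky_k=1$. Since $q_kk^b\asymp k^{-1-br}$, we have $y_k\asymp k^b$ and $p_k\asymp k^{-1-br}$. For $h\le1$, splitting the sum at $k=h^{-1/b}$ and using $0<r<1$ gives
$$\Phi(h)\lesssim\sum_kk^{-1-br}\min\{1,hk^b\}\lesssim h^r .$$
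For $h>1$ the same bound follows from $\Phi\le1$. With $\theta=r$ and $A\asymp1$, the right side of (6) is of order
$$k^{b(1+\rho)-1}\,k^{-r(1+br)}=k^{b-1-r}\ge1.$$
Lemma 2 and (4) complete the proof. ∎

**Discussion:** The value of $\gamma_c$ has the following informal explanation. If $y_k\asymp k^b$ and $\beta=b(1+\theta)$ with $0<\theta<1$, then $\Phi(h)$ behaves like $h^\theta$. Condition (6) asks for $b\ge1+\rho/\theta$. Together these require $\beta\ge(1+\theta)(1+\rho/\theta)$, and the right side is smallest at $\theta=\sqrt\rho$. The resulting rates $\delta_k\asymp k^{1-b}$ decrease with the degree, in contrast with the planner's allocation.

We now show that no profile, of power-law form or otherwise, lowers the critical exponent. Let $2<\gamma<\gamma_c$, and put
$$\Lambda:=(1+\rho)\beta+\rho,\qquad\lambda:=\min\{2,(1+\rho)\beta\},\qquad\ell:=\min\Big\{\beta,\frac{\gamma}{2+\rho}\Big\}.$$
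Starting from $(t_0,u_0)=(1,1+\rho)$, define
$$t_{n+1}=\frac{(1+\rho)\beta t_n-u_n}{\Lambda},\qquad u_{n+1}=\frac{\beta t_n+(\rho\beta+\rho-1)u_n}{\Lambda}. \tag{13}$$
Let $N\ge0$ be the first index with $u_N\ge\lambda t_N$, and set
$$\zeta=\zeta(\gamma,\rho):=u_N-\ell\,t_N. \tag{14}$$
We will see that at a disease-free DBE, the classes of degree about $D^{t_n}$ must have $y_k\gtrsim cD^{u_n}$.

**Lemma 5.** *Let $2<\gamma<\gamma_c$. Then $N$ is finite and $\zeta>0$. For $0\le n\le N$, the numbers $t_n$ and $u_n$ are positive and decreasing, and $b_n:=u_n/t_n$ is strictly increasing.*

*Proof.* Put $m_n:=u_n-\beta t_n$. Direct substitution in (13) gives
$$m_{n-1}=m_n-t_n,\qquad \rho\,u_{n-1}=(1+\rho)u_n-t_n. \tag{15}$$
Suppose $t_n>0$ and $1+\rho\le b_n<\lambda$. Then (13) gives $0<t_{n+1}<t_n$ and
$$b_{n+1}-b_n=\frac{Q(b_n)}{(1+\rho)\beta-b_n},\qquad Q(b):=b^2-(\beta+1-\rho)b+\beta .$$
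For $b>1$,
$$\frac{Q(b)}{b-1}=1+\rho+(b-1)+\frac{\rho}{b-1}-\beta\ \ge\ (1+r)^2-\beta=\gamma_c-\gamma .$$
Thus $b_n$ increases by at least a fixed positive amount at each step until it is at least $\lambda$. Since $b_n>1$, (15) shows that $u_n$ decreases.

If $(1+\rho)\beta\le2$, then $\ell=\beta<\lambda$. Otherwise $\ell=\gamma/(2+\rho)<2=\lambda$, because $\gamma_c<4+2\rho$. In both cases $\zeta\ge(\lambda-\ell)t_N>0$. ∎

We set $u_{-1}:=2+\rho$ and $m_{-1}:=m_0-1$, so that (15) also holds for $n=0$. By (15), $m_{N-1}+\rho u_{N-1}=(2+\rho)u_N-\gamma t_N$. Therefore
$$\zeta=\max\Big\{m_N,\ \frac{m_{N-1}+\rho u_{N-1}}{2+\rho}\Big\}. \tag{16}$$

**Proposition 3.** *If $2<\gamma<\gamma_c$, then $c^*\lesssim D^{-\zeta}$.*

*Proof.* Consider a disease-free DBE at cost $c$. By (4), $c\le1$. Put $Y_n:=cD^{u_n}$. We claim that
$$y_k\gtrsim Y_n\ \text{ on }B(D^{t_n}),\qquad 0\le n\le N. \tag{17}$$
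By (7), the claim for an index $n$ implies
$$\Phi(1/Y_n)\gtrsim cD^{m_n}. \tag{18}$$
Since $Y_{-1}=DY_0$, the claim for $n=0$ also implies (18) for $n=-1$.

The case $n=0$ is the second part of Lemma 3. Suppose the claim holds for $n-1$, where $1\le n\le N$. Let $k\in B(D^{t_n})$ and write $y_k=\eta Y_n$. We may assume $\eta\le\frac12$. Take $h=1/Y_{n-1}$, so that $hy_k\le\frac12$. By (15) and (18),
$$p_k\lesssim cD^{m_n-t_n}=cD^{m_{n-1}}\lesssim\Phi(h).$$
Lemma 1 and (15) now give
$$cD^{t_n}\lesssim y_k^{1+\rho}h^\rho=\eta^{1+\rho}cD^{(1+\rho)u_n-\rho u_{n-1}}=\eta^{1+\rho}cD^{t_n}.$$
Hence $\eta\gtrsim1$. The number of steps depends only on $\gamma$ and $\rho$, so the constants remain independent of $D$ and $c$. This proves (17).

Since $\Phi\le1$, (18) with $n=N$ gives $cD^{m_N}\lesssim1$. Combining (18) for $n=N-1$ with the first part of Lemma 3 gives $c^{2+\rho}D^{m_{N-1}+\rho u_{N-1}}\lesssim1$. By (16), $cD^\zeta\lesssim1$. ∎

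Interpolating the bounds (17) produces an equilibrium, which shows that the exponent $\zeta$ cannot be improved.

**Proposition 4.** *If $2<\gamma<\gamma_c$, then $c^*\gtrsim D^{-\zeta}/(\log D)^2$.*

*Proof.* Let $U:[0,1]\to\mathbb R$ be the piecewise linear function through the points $(0,\zeta),(t_N,u_N),\dots,(t_0,u_0)$. Define $g_n(\theta):=m_n+\theta u_n$ and
$$G(\theta):=\max_{0\le t\le1}\big[(1+\theta)U(t)-\beta t\big]=\max\big\{(1+\theta)\zeta,\ g_0(\theta),\dots,g_N(\theta)\big\},$$
$$F_\theta(t):=U(t)-(\beta+1)t+\frac\theta\rho\big[(1+\rho)U(t)-t\big].$$
Since $m_n$ is increasing, $G(0)=\zeta$. By (15), $F_\theta(t_n)=g_{n-1}(\theta)$ for $0\le n\le N$. Also, $F_\theta(0)=(1+\theta+\theta/\rho)\zeta$. We first prove that
$$\text{for each }t\in[0,1]\text{ there is }\theta\in[\rho,1]\text{ with }F_\theta(t)\ge G(\theta). \tag{19}$$

Put $\theta_n:=\rho/(b_n-1)$ and $\theta_*:=\max\{\rho,\theta_N\}$. Then $1=\theta_0>\dots>\theta_N$. For $n<N$ we have $b_n<2$, and hence $\theta_n>\theta_*$. By (15),
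$$g_{n-1}(\theta)-g_n(\theta)=t_n(\theta/\theta_n-1).$$
Consequently, over $-1\le j\le N$, the value $g_j(\theta_n)$ is largest at both $j=n-1$ and $j=n$, and $g_j(\theta_*)$ is largest at $j=N-1$. We need two further inequalities:
$$g_{N-1}(\theta)\ge(1+\theta)\zeta\ \text{ for all }\theta\ge\theta_*,\qquad g_{N-1}(\theta_*)\le F_{\theta_*}(0). \tag{20}$$

For the first, note that $g_j(\theta)/(1+\theta)$ is nondecreasing in $\theta$, because $u_j\ge m_j$. If $\zeta=m_N$, then $g_{N-1}(\theta)\ge g_N(\theta)\ge(1+\theta)\zeta$. Otherwise (16) gives $g_{N-1}(\rho)=(2+\rho)\zeta\ge(1+\rho)\zeta$, and the inequality extends to all $\theta\ge\rho$.

The second inequality follows from (16) if $\theta_*=\rho$. If $\theta_*=\theta_N>\rho$, then $\lambda\le b_N<2$. Thus $b_N\ge(1+\rho)\beta$, which is equivalent to $\rho u_N\le(1+\rho)m_N$. It follows that $g_{N-1}(\theta_*)=g_N(\theta_*)\le(1+\theta_*+\theta_*/\rho)m_N\le F_{\theta_*}(0)$.

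Now choose $\theta=\theta_n$ on $[t_{n+1},t_n]$ for $n<N$, and $\theta=\theta_*$ on $[0,t_N]$. By (20) and the location of the maxima of $g_j$, we have $F_\theta\ge G(\theta)$ at both ends of each interval. Since $F_\theta$ is affine on the interval, (19) follows.

To construct the profile, write $k=D^t$ and set $y_k=D^{U(t)-\zeta}/Z$, where $Z$ is chosen so that $\sum_kq_ky_k=1$. Since $G(0)=\zeta$, class $k$ contributes $\lesssim1/k$ to $Z$. Hence $Z\lesssim\log D$. For $\theta\in[\rho,1]$, the inequality $z/(1+z)\le z^\theta$ gives
$$\Phi(h)\le h^\theta\sum_jq_jy_j^{1+\theta}\le Ah^\theta,\qquad\text{with }A\asymp Z^{-1-\theta}D^{G(\theta)-(1+\theta)\zeta}\log D .$$
The right side of (6) is then of order
$$Z^{-1}(\log D)^{-\rho/\theta}\,D^{-\zeta+(\rho/\theta)(F_\theta(t)-G(\theta))}.$$
With $\theta$ chosen as in (19), this is $\gtrsim D^{-\zeta}/(\log D)^2$. Lemma 2 completes the proof. ∎

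Propositions 2–4 and Lemma 5 together give our main result.

**Theorem 1.** *Let Assumptions 1 and 2 hold with $0<\rho<1$.*

1. *If $\gamma\ge2+(1+\sqrt\rho)^2$, then $c^*\asymp1$.*
2. *If $2<\gamma<2+(1+\sqrt\rho)^2$, then*
$$\frac{D^{-\zeta}}{(\log D)^2}\ \lesssim\ c^*\ \lesssim\ D^{-\zeta},$$
*where $\zeta>0$ is given by (13) and (14).*

For true expectation minimizers, a cost above $c^*$ leads to an endemic equilibrium. This can fail under probability weighting. To show it, we use the following regularity condition, which both functions in (1) satisfy.

**Assumption 3.** The function $w$ is twice continuously differentiable on $(0,1)$. There are $M'\ge1$ and $x_0\in(0,1)$ such that $w'(x)\ge x^{\rho-1}/M'$ on $(0,1)$, while $w'(x)\le M'x^{\rho-1}$ and $-xw''(x)/w'(x)\ge1/M'$ on $(0,x_0]$.

**Theorem 2.** *Let Assumptions 1–3 hold with $0<\rho<1$ and $\gamma>2+2/(1+\rho)$. There is $c_0>0$, depending only on $\gamma$, $\kappa$ and $w$, such that no endemic DBE exists when $c\le c_0$. Moreover, $c_0$ can be chosen so that the following hold for every $c\in(0,c_0]$.*

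1. *If $\gamma\ge\gamma_c$, a DBE exists for every $D$, and every DBE is disease-free.*
2. *If $\gamma<\gamma_c$, the game has no DBE when $D$ is sufficiently large.*

*Proof.* The two numbered statements follow from the first assertion and Theorem 1. Suppose that the first assertion fails. Then there is a sequence of games with $c\to0$, each with an endemic DBE. Put $H=1/(cv)\to\infty$ and $s=1/(1+\rho)$, so that $\beta>2s$.

By (8) and Assumption 3, $x_k\lesssim(k/H)^s$ for all $k$. Since $\beta>2s$, this gives $S\lesssim H^{-2s}$. It also shows that $x_k\to0$ uniformly over $k\le\sqrt H$. For these $k$, (9) eventually gives
$$\frac kH\lesssim x_k^{1+\rho}\Big(1+\frac{q_kx_k}{S}\Big). \tag{21}$$

We first show that $S/x_1\to0$. If $S/x_1$ were bounded away from zero along a subsequence, then (21) with $k=1$ would bound $x_1H^s$ away from zero along it. This would give $S/x_1=O(H^{-s})$, a contradiction.

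We next show that $T/S\to0$. Fix $a\in(\frac12+\frac s\beta,1)$. The classes $k\le H^a$ have $x_k\to0$ uniformly, so they contribute $o(S)$ to $T$. If there are other classes, then $D>\sqrt H$. In that case let $k$ minimize $x_k$ on $B(\sqrt H)$, so that $S\gtrsim\sqrt H\,q_kx_k^2$. Then (21) gives
$$H^{-1/2}\lesssim x_k^{1+\rho}+x_k^\rho H^{-1/2}.$$
Since $x_k\to0$, we obtain $x_k\gtrsim H^{-s/2}$, and hence $S\gtrsim H^{-\beta/2-s}$. The classes above $H^a$ contribute at most $\sum_{j>H^a}q_j\lesssim H^{-a\beta}=o(S)$ to $T$.

The right side of (10) with $k=1$ therefore tends to zero. Its left side is eventually at least $1/M'$, which is a contradiction. ∎

For the Tversky–Kahneman function with $\rho=0.69$, the second case covers $3.19\le\gamma\le5.35$. Hota and Sundaram (2018) prove existence under probability weighting for large costs. On these networks, existence fails at every sufficiently small cost once $D$ is large.

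### 3.4 Comparison of critical costs across weighting functions

For true expectation minimizers, the decay exponent $(6-\gamma)/3$ vanishes linearly at the critical value $\gamma=6$. For every index below $1$, the exponent vanishes faster than any power of $\gamma_c-\gamma$.

**Proposition 5.** *Fix $\rho\in(0,1)$ and let $r=\sqrt\rho$. As $\gamma\uparrow\gamma_c(\rho)$,*
$$\log\zeta(\gamma,\rho)=-\frac{\chi}{\sqrt{\gamma_c-\gamma}}+O(1),\qquad \chi:=\pi\sqrt r\,(1+r)(1+r+r^2)\log\Big(1+\frac1{r+r^2}\Big).$$

*Proof.* In this proof, constants depend only on $\rho$, and $\Delta:=\gamma_c-\gamma$ is small. Put
$$\bar b:=\frac{\beta+1-\rho}2=1+r-\frac\Delta2,\qquad\omega:=\sqrt{\beta-\bar b^2}=\sqrt{r\Delta-\Delta^2/4},\qquad E:=(1+\rho)\beta-\bar b .$$
Then $E=r(1+r)(1+r+r^2)+O(\Delta)$ and $\Lambda=(1+r+r^2)^2+O(\Delta)$. In terms of $\xi_n:=\omega t_n+\mathrm i(u_n-\bar bt_n)$, the recursion (13) reads
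$$\xi_{n+1}=\mu\,\xi_n,\qquad\mu:=(E+\mathrm i\omega)/\Lambda .$$

For $n\le N$ we have $t_n>0$, so $\arg\xi_n=\arctan((b_n-\bar b)/\omega)$. Both $\bar b-b_0$ and $\lambda-\bar b$ have positive limits as $\Delta\to0$. Hence $\arg\xi_0=-\pi/2+O(\omega)$ and $\arg\xi_N=\pi/2-O(\omega)$. Each step adds $\arctan(\omega/E)$ to the argument, so $N=\pi E/\omega+O(1)$.

The difference $\lambda-\ell$ also has a positive limit. Since $b_N\ge\lambda$, both $\zeta$ and $|\xi_N|$ are of order $u_N$. As $|\xi_0|\asymp1$, we obtain $\log\zeta=N\log|\mu|+O(1)$. The result follows from $|\mu|=r(1+r)/(1+r+r^2)+O(\Delta)$. ∎

The mechanism behind this formula is known in other settings. The map $b_n\mapsto b_{n+1}$ has two fixed points that merge at $\gamma_c$, and just below $\gamma_c$ an orbit needs of order $\Delta^{-1/2}$ steps to pass their former location. The same slow passage underlies intermittency (Pomeau and Manneville, 1980) and scaling of Berezinskii–Kosterlitz–Thouless type (Kaplan et al., 2009).

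At the other end of the range, $2<\gamma\le3$ gives $N=0$ and $\zeta=3+\rho-\gamma$. Letting $\rho$ tend to zero gives the result for Prelec weighting.

**Corollary 1.** *Let Assumption 2 hold, and let $w$ be the Prelec function (2). If $\gamma>3$, then $c^*\asymp1$. If $2<\gamma\le3$, then $c^*\to0$ and $c^*=D^{-(3-\gamma)+o(1)}$ as $D\to\infty$.*

*Proof.* The lower bounds in Propositions 2 and 4 use $w$ only through Lemma 2. They therefore apply to (2) for every $\rho\in(0,1)$, with constants that depend on $\rho$. If $\gamma>3$, choose $\rho$ with $\gamma_c(\rho)\le\gamma$. If $\gamma\le3$, they give $c^*\gtrsim D^{-(3+\rho-\gamma)}/(\log D)^2$ for each $\rho$.

The upper bounds follow from (4). Indeed, $\sum_kkq_k$ is of order $D^{3-\gamma}$ for $\gamma<3$, and of order $\log D$ for $\gamma=3$. ∎

The table lists the critical degree exponent and the limit of $-\log c^*/\log D$, rounded to two decimals.

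| Weighting function | Critical exponent | $\gamma=2.5$ | $\gamma=3$ | $\gamma=4$ | $\gamma=5$ |
|---|---|---|---|---|---|
| True probabilities | 6 | 1.50 | 1.00 | 0.67 | 0.33 |
| Index $\rho=0.69$ | 5.35 | 1.19 | 0.69 | 0.32 | 0.02 |
| Prelec, any $\alpha\in(0,1)$ | 3 | 0.50 | 0 | 0 | 0 |

By (4), no weighting function can push the critical cost above the classical epidemic threshold. Prelec weighting attains this bound up to a factor $D^{o(1)}$, while every function with a positive index falls short of it by a power of $D$ when $\gamma<\gamma_c(\rho)$.

## 4. Conclusion

We determined the power-law networks on which degree classes with a common cost and weighting function can sustain eradication of a mean-field SIS epidemic at a cost independent of the maximum degree. The critical degree exponent is $2+(1+\sqrt\rho)^2$ for weighting functions of index $\rho$. It ranges from $6$ for true expectation minimizers down to the classical value $3$, which Prelec weighting attains. Below the critical exponent we found the exact decay exponent of the critical cost, and we identified a range of parameters in which no DBE exists.

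The logarithmic gap in Theorem 1 remains open, as does the structure of endemic equilibria under probability weighting when $\gamma\le2+2/(1+\rho)$. Our exponents also rely on there being one player per degree. It would be interesting to know how they change when nodes coordinate in coarser or finer groups.
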